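# Strong Solvability of Interval Linear Programming Problems: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Strong Solvability of Interval Linear Programming Problems: A Proof by Averaging.** Rohn showed that all linear systems with coefficients in given intervals have a nonnegative (positive) solution as soon as the extremal ones do. One short argument is given for both statements: solutions of extremal systems are chosen so that each new residual opposes the sum of the earlier ones, and are then averaged. Assuming that all the systems have nonnegative solutions, his criterion for the associated linear programs to have finite optima is also proved directly. Neither theorems of the alternative nor duality are used.

**Starke Lösbarkeit linearer Optimierungsprobleme mit Intervallkoeffizienten: ein Beweis durch Mittelung.** Rohns Kriterium für starke Zulässigkeit wird durch Mittelung von Lösungen der extremalen Systeme bewiesen. Unter Voraussetzung starker Zulässigkeit wird auch sein Kriterium für starke Lösbarkeit direkt hergeleitet. Alternativsätze und Dualität werden nicht benutzt.

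## 1. Introduction

Let the real data of the problem

$$\max\{c^Tx \mid Ax=b,\ x\ge 0\} \tag{1}$$

range independently over intervals $A^I$, $b^I$, $c^I$. Rohn [1] characterized the intervals for which (1) always has a finite optimum. He answered two questions:

(a) When are the constraints of (1) consistent for every choice of the data?

(b) If they are, when is the maximum attained for every choice of the data?

We give simpler proofs of all three theorems of [1].

Two proofs of the answer to (a) appear in [1]. The first rests on the Farkas theorem, and needs the Stiemke theorem for positive solutions. Theorems of the alternative also underlie the later generalizations [2], [3]. The second proof is elementary. It introduces a hierarchy of intermediate systems and solves them by induction on the rows, interpolating between two solutions at each step. The proof in Section 2 needs neither a theorem of the alternative nor intermediate systems. It consists of one recursion, whose only estimate is that $|u+v|\le\max(|u|,|v|)$ when $uv\le0$, followed by a passage to the limit.

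The answer to (b) is obtained in [1] from the Farkas and duality theorems. In Section 3 we read it off from one identity between cones and a textbook lemma, which we also prove.

The sign rule (2) below and the selection of an extremal system by a sign pattern come from [1]. That a solution lies in the convex hull of extremal solutions is also known [1], [2]. Keeping a sum bounded by opposing it, and then dividing by the number of terms, is a device familiar from Blackwell's approachability theorem [4], the perceptron cycling theorem [5] and herding [6]; compare also Rådström's cancellation law [7]. I have not seen it applied to the present theorems. None of the cited results is assumed below.

## 2. Strong Feasibility

Inequalities between matrices or vectors are meant entrywise. Let $A^I=[\underline A,\bar A]$ and $b^I=[\underline b,\bar b]$ be nonempty intervals of $m\times n$ matrices and of $m$-vectors. We keep the terminology of [1]. The *subsystems* of $A^Ix=b^I$ are the systems $Ax=b$ with $A\in A^I$, $b\in b^I$. The *extremal* ones arise by choosing, for every $i$, one of the two equations

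$$(P_i)\quad (\underline Ax)_i=\bar b_i, \qquad\qquad (N_i)\quad (\bar Ax)_i=\underline b_i .$$

*Feasible* means having a solution $x\ge0$, and $A^Ix=b^I$ is *strongly feasible* when all subsystems are feasible.

**Theorem 1** (Rohn): *Strong feasibility of $A^Ix=b^I$ is equivalent to feasibility of every extremal subsystem.*

*Proof:* Extremal subsystems are subsystems, so necessity is clear. For sufficiency, pick a nonnegative solution of each extremal subsystem and let $E$ be the finite set obtained. Fix $A\in A^I$, $b\in b^I$, put $r(x)=Ax-b$, and let $M$ be the largest of the numbers $|r_i(x)|$ with $x\in E$, $1\le i\le m$. For $x\ge0$ we have $\underline Ax-\bar b\le r(x)\le\bar Ax-\underline b$, so

$$(P_i)\ \Rightarrow\ r_i(x)\ge0,\qquad (N_i)\ \Rightarrow\ r_i(x)\le0. \tag{2}$$

Starting from $s^0=0$, put

$$s^k=s^{k-1}+r(x^k),\qquad k=1,2,\dots,$$

where $x^k\in E$ solves the extremal subsystem that uses $(P_i)$ if $s_i^{k-1}<0$ and $(N_i)$ otherwise. By (2), in each coordinate we add a nonnegative and a nonpositive number. Two such numbers in $[-M,M]$ have their sum in $[-M,M]$, so $|s^k_i|\le M$ for all $i$ and $k$. The means $z^k=(x^1+\dots+x^k)/k$ therefore satisfy

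$$Az^k-b=s^k/k\to0. \tag{3}$$

They lie in the convex hull of $E$, which is compact. Hence they have a limit point there, and it is a nonnegative solution of $Ax=b$, Q.E.D.

*Note:* By (3), at most $k$ extremal solutions produce a nonnegative vector that satisfies each equation of $Ax=b$ to within $M/k$. If $A$, $b$ and the vectors in $E$ are rational, the limit can be avoided. The $s^k$ are then bounded and have a common denominator, so $s^j=s^k$ for some $j<k$, and the mean of $x^{j+1},\dots,x^k$ is an exact solution.

Call a vector *positive* if all its entries are positive. The same proof covers such solutions.

**Theorem 2** (Rohn): *Every subsystem of $A^Ix=b^I$ has a positive solution if and only if every extremal subsystem has one.*

*Proof:* Necessity is again clear. For sufficiency, take the vectors in $E$ positive in the preceding proof. The solution found lies in their convex hull and so is positive, Q.E.D.

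## 3. Strong Solvability

Let $c^I=[\underline c,\bar c]$ be a nonempty interval of $n$-vectors. A problem has a *finite optimum* if its maximum is attained. We call (1) *strongly solvable* when this happens for all $A\in A^I$, $b\in b^I$, $c\in c^I$.

The following fact involves no intervals. Both it and its proof are standard, and are included only for completeness.

**Lemma:** *Let the system $Gx\le h$ be consistent and include the inequalities $-x\le0$. Then $\max\{c^Tx\mid Gx\le h\}$ is attained if and only if $Gd\le0$ implies $c^Td\le0$.*

*Proof:* If $Gd\le0$ and $c^Td>0$, the objective is unbounded along the feasible ray $x+td$, $t\ge0$, from any feasible $x$.

Conversely, assume the implication and let $x$ be feasible. Among the feasible $y$ with $c^Ty\ge c^Tx$, take one at which the largest number of inequalities are tight. We claim that these inequalities, read as equations, determine $y$. Otherwise some $d\ne0$ has $(Gd)_i=0$ for all tight $i$. Replacing $d$ by $-d$ if necessary, we may assume that either $c^Td>0$, or $c^Td=0$ and $d$ has a negative entry. In both cases $Gd$ has a positive entry. Moving from $y$ along $d$ as far as feasibility permits thus makes one more inequality tight without lowering the objective, a contradiction. Only finitely many points are determined by their tight inequalities, and the best feasible one is therefore optimal, Q.E.D.

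**Theorem 3** (Rohn): *For a strongly feasible system $A^Ix=b^I$, these three conditions are equivalent:*

(i) *the problem (1) is strongly solvable;*

(ii) *a finite optimum exists in the problem*

$$\max\{\bar c^Tx\mid \underline Ax\le\bar b,\ \bar Ax\ge\underline b,\ x\ge0\}; \tag{4}$$

(iii) $\max\{\bar c^Td\mid d\in K\}=0$, *where* $K=\{d\mid \underline Ad\le0,\ \bar Ad\ge0,\ d\ge0\}$.

*Proof:* We have

$$K=\bigcup_{A\in A^I}\{d\mid Ad=0,\ d\ge0\}, \tag{5}$$

a special case of the Oettli–Prager theorem [8]. Indeed, for $d\ge0$ the number $(Ad)_i$ runs through the interval $[(\underline Ad)_i,(\bar Ad)_i]$ as the $i$-th row of $A$ varies, and the rows vary independently.

Every problem (1) is feasible by assumption, and its feasible solutions satisfy the constraints of (4). So the Lemma applies to all these problems, with each equation written as two inequalities. Together with (5), it shows that (i) holds exactly when $c^Td\le0$ for all $c\in c^I$ and $d\in K$. Since the vectors in $K$ are nonnegative, this amounts to

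$$\bar c^Td\le0\quad\text{for all } d\in K. \tag{6}$$

By the Lemma applied to (4), condition (6) is equivalent to (ii). Since $0\in K$, it is also equivalent to (iii), Q.E.D.

*Note:* Strong solvability implies strong feasibility. Theorems 1 and 3 thus give the full characterization, with no further assumption: (1) is strongly solvable if and only if all extremal subsystems are feasible and (4) has a finite optimum.
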